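\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate,cite}
\allowdisplaybreaks[1]

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TC}{\mathsf{C}}
\newcommand{\rng}[2]{\llbracket #1,#2\rrbracket}

\title{Private Sum Computation with an Unknown Modulus:\\ The Cost of Universal Local Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $L$ users must let a fusion center learn the sum of their sequences, that up to $T$ of them collude with the center, and that their correlated local randomness is dealt before the modulus of the sum is known. We ask how much local randomness is needed if it must serve every modulus in a given set. For a known modulus and no leakage, the optimal rate is one bit per input bit, for every $T$. We first show that, for $L\geq 3$, no local randomness is optimal for two coprime moduli, however much the users communicate. We then determine the excess. When the normalized leakage must vanish, the optimal rate per user is $1+(\kappa(h)+O(1))/h$, where $h=L-T$, the implied constant is absolute, and $\kappa(h)$ is a weighted count of the smallest moduli whose least common multiple is at most $\sqrt h$. For the set of all moduli, this rate is $1+(1+o(1))\frac{\ln h}{2h\ln\ln h}$ as $h\to\infty$, and it never exceeds $2$, whereas the standard solution with pairwise keys has rate $2(L-1)/h$. For pairwise coprime moduli, we extend the characterization to every leakage level.
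\end{abstract}

\section{Introduction}

Private summation is the basic step of secure aggregation \cite{bonawitz}. Each of $L$ users receives local randomness from a dealer and sends one message to a fusion center. The center must recover the sum of the users' sequences and should learn little else, even with the help of $T$ users. Without leakage, the optimal rate of local randomness is $1$ \cite{zhao}. Chou, Kliewer, and Yener \cite{cky} showed, for binary sequences, that a normalized leakage $\delta=\alpha(L-1)$ lowers the optimal average rate to $1-\alpha$, again for every $T$. Under a symmetry assumption on the leakage, they also showed that optimal local randomness consists of the shares of a ramp secret sharing scheme.

The conditions that define a ramp scheme involve only entropies, and make no reference to the addition that the shares will later protect. This suggests the question studied in this paper: \emph{can the same local randomness serve sums with different moduli, and at what cost?} The question arises whenever randomness is dealt and stored ahead of time, and the field or word length is selected later. We let the dealer know only a set $\Q$ of possible moduli, which may be infinite. The randomness is used once, for a modulus of $\Q$ announced afterwards. Decoding must be exact, and the normalized leakage is constrained in the limit of long sequences.

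Our first result is that universality is never free when $L\geq3$ and $\Q$ contains two coprime moduli: the average rate must then be strictly larger than $1-\alpha$, for every $\alpha<1$. Our second and main result determines the cost. For $\delta=0$, every $\Q$, and $h=L-T$, the optimal average rate $R_\star$ satisfies
\begin{align*}
\kappa(h)-4\;\leq\; h\,(R_\star-1)\;\leq\;\kappa(h)+8,
\end{align*}
where $\kappa$ is an explicit arithmetic function. If $\Q$ is a set of primes, then $\kappa(h)$ is the largest number of them whose product is at most $\sqrt h$. Thus, in contrast with the case of a known modulus, collusion now matters, and it acts through the number of honest users. For the set of all moduli, $\kappa(h)\sim\frac{\ln h}{2\ln\ln h}$. For pairwise coprime moduli, we obtain a characterization of the same type for every $\delta$. The converses allow arbitrary encoders and messages of any length, while the protocols send one symbol per input symbol.

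\emph{Related work}: The closest works are \cite{cky} and \cite{zhao}. Recent extensions treat individual key rates for linear functions \cite{hu}, the cost of establishing the keys \cite{yi}, and interactive protocols \cite{sun}. In all of these, the field is fixed before the randomness is generated. Two universal solutions can be read from the literature. One can deal separate shares for each modulus, at rate $|\Q|$. One can also give a common key to each pair of users \cite{bonawitz}, at rate $2(L-1)/h$ per user \cite[Theorem 2]{zhao}. The latter rate is about $2$ for $T=0$, where our rate tends to $1$, and it equals $L-1$ for $T=L-2$, where our rate is at most $2$. We know of no earlier lower bound beyond the one for a single modulus. Black-box secret sharing \cite{cf} also seeks independence from the group, but there only the integer matrices that describe the scheme are universal, and the shares are sampled in the group once it is given. Local conversion of shares between schemes was introduced in \cite{cdi}.

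Several of our tools have known origins. The converse rests on an entropy inequality, Lemma \ref{lemdil}. Its proof uses entropy increments of sums, as in \cite{kv}, and the reduction of a dilated variable modulo the dilation factor, an idea found in work on sums of dilates \cite{bukh} and on entropic sumset theory \cite{gmt}. We also use conditionally independent copies, as in \cite{zy}. The protocols combine hashing by random subset sums \cite{in} with the random coding argument of multiple-access resolvability \cite{steinberg}.

Section \ref{secps} defines the model, and Section \ref{secmr} states the results. Sections \ref{seccv} and \ref{secstrict} prove the two converses, and Section \ref{secach} proves the capacity result. Section \ref{seccl} lists what remains open.

\section{Problem Statement}\label{secps}

Notation: For integers $a,b$, we write $\rng{a}{b}\triangleq\{a,\dots,b\}$ and $[a]\triangleq\rng{1}{a}$. The logarithm $\log$ has base $2$, and $\log^+x\triangleq\max(0,\log x)$. All random variables take finitely many values. For an Abelian group $\Gamma$, the class of $y$ in $\Gamma/m\Gamma$ is denoted by $y\bmod m\Gamma$. The total correlation of $A_1,\dots,A_s$ given $W$ is
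\begin{align*}
\TC(A_{[s]}|W)\triangleq\sum_{i\in[s]}H(A_i|W)-H(A_{[s]}|W)=\sum_{i\in[s]}I(A_i;A_{[i-1]}|W).
\end{align*}
It cannot increase when variables are deleted, merged into one variable, or replaced by functions of themselves. We call this property \emph{monotonicity}.

Fix $L\geq2$ and a nonempty set $\Q=\{q_1<q_2<\cdots\}$ of integers with $q_1\geq2$. For a length $n$, measured in bits, the sequences associated with the modulus $q$ are the elements of
\begin{align*}
G_q\triangleq\Z_q^{\lfloor n/\log q\rfloor}.
\end{align*}
Prime moduli account for all finite fields, since the additive group of $\mathbb{F}_{p^a}$ is $\Z_p^a$.

\begin{defn}\label{def1}
A $\Q$-universal protocol of length $n$ is specified by
\begin{itemize}
\item global randomness $U$, uniform over a finite set;
\item maps $e_l$, $l\in[L]$, from that set to finite sets $\mathcal K_l$;
\item for each $q\in\Q$, encoders $e_{l,q}:\mathcal K_l\times G_q\to\mathcal X_{l,q}$, $l\in[L]$, and a decoder $d_q:\prod_{l}\mathcal X_{l,q}\to G_q$.
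\end{itemize}
It is run in three steps.
\begin{enumerate}
\item User $l$ is given the local randomness $K_l\triangleq e_l(U)$.
\item A modulus $q\in\Q$ is announced. The users' sequences $S_1,\dots,S_L$ are uniform over $G_q$, and independent of each other and of $U$.
\item User $l$ publishes $X_l\triangleq e_{l,q}(K_l,S_l)$, and the fusion center outputs $d_q(X_{[L]})$.
\end{enumerate}
With $\Sigma_{[L]}\triangleq\sum_{l}S_l$, the leakage to a coalition $\T\subset[L]$ is $\mathbb L_q(\T)\triangleq I(S_{[L]};X_{[L]}|\Sigma_{[L]},S_\T,K_\T)$.
\end{defn}

\begin{defn}\label{def2}
Let $T\in\rng{0}{L-2}$, $\alpha\in[0,1)$, and $\delta\triangleq\alpha(L-1)$. The rates $(R_l)_{l\in[L]}$ are achievable if there are $\Q$-universal protocols, one for each $n$, such that $\limsup_n\frac1n\log|\mathcal K_l|\leq R_l$ for all $l$ and, for every $q\in\Q$,
\begin{align}
d_q(X_{[L]})&=\Sigma_{[L]},\label{eqrec}\\
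\limsup_{n\to\infty}\ \max_{|\T|\leq T}\ \frac{\mathbb L_q(\T)}{n}&\leq\delta.\label{eqpriv}
\end{align}
The optimal average rate $R_\star$ is the infimum of $\frac1L\sum_lR_l$ over all achievable rates.
\end{defn}

\begin{ex}[One modulus \cite{zhao,cky}]\label{ex1}
Let $\Q=\{q\}$. The dealer draws $L$ vectors of $\lfloor(1-\alpha)n/\log q\rfloor$ symbols of $\Z_q$, uniformly subject to a zero sum. Each user adds its vector to the beginning of its sequence and publishes the whole sequence. This achieves $R_l=1-\alpha$ for every $T$, which is optimal.
\end{ex}

\begin{rem}
For $\Q=\{2\}$, this is the setting of \cite{cky}, except that the alphabets need not be binary and that the leakage constraint is imposed in the limit. In particular, $\delta=0$ means a leakage of $o(n)$ bits.
\end{rem}

\begin{rem}
The sets $\mathcal X_{l,q}$ are unrestricted in Definition \ref{def2}. All our upper bounds on $R_\star$ are obtained with $\mathcal X_{l,q}=G_q$, which is the smallest size compatible with \eqref{eqrec}, and with $R_1=\dots=R_L$.
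\end{rem}

\section{Main results}\label{secmr}

Section \ref{secpre} introduces the arithmetic function that governs $R_\star$. Lower bounds are given in Section \ref{secconv} and matching upper bounds in Section \ref{seccap}. Section \ref{secss} returns to secret sharing.

\subsection{Preliminaries}\label{secpre}

Let $\mu_0\triangleq1$ and $\mu_j\triangleq\operatorname{lcm}(q_1,\dots,q_j)$. Define
\begin{align}
w_j\triangleq\frac{\log(\mu_j/\mu_{j-1})}{\log q_j}\in[0,1],\qquad
\kappa(h)\triangleq\sum_{j\geq1:\ \mu_j\leq\sqrt h}w_j.\label{eqkappa}
\end{align}
The weight $w_j$ is the fraction of $q_j$, on a logarithmic scale, that is not already contained in the smaller moduli. If the moduli are pairwise coprime, then all the weights equal $1$. The function $\kappa$ is nondecreasing, and $\kappa(h)\leq\frac12\log h$.

The integer $h\in\rng{L-T}{L}$ will stand for a number of honest users. We set
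\begin{align*}
\beta_h\triangleq1-\frac{\delta}{h-1},\qquad\beta\triangleq\beta_L=1-\alpha.
\end{align*}
Theorems \ref{thmcv} and \ref{thmcap} require the following condition.
\begin{enumerate}
\item[(*)] \emph{Either $\delta=0$, or the elements of $\Q$ are pairwise coprime.}
\end{enumerate}

\subsection{Converse results}\label{secconv}

\begin{thm}[Converse]\label{thmcv}
Assume (*), and let $h\in\rng{L-T}{L}$ satisfy $\beta_h>0$. For every integer $k$ with $1\leq k\leq|\Q|$ and $2\mu_{k-1}\leq\sqrt h$,
\begin{align}
hR_\star\geq\beta_h\left(h-1+\frac{w_1+\dots+w_k}{1+8\mu_{k-1}/\sqrt h}\right).\label{eqcv1}
\end{align}
Moreover,
\begin{align}
hR_\star\geq\beta_h\,(h+\kappa(h)-4).\label{eqcv2}
\end{align}
\end{thm}
\begin{proof}
See Section \ref{seccv}.
\end{proof}

Theorem \ref{thmcv} is informative when $h$ is large. The next bound shows that three users already create a gap.

\begin{thm}[Converse]\label{thmstrict}
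Suppose that $\Q$ contains two coprime integers $q<q'$. For every $h\in\rng{L-T}{L}$ with $h\geq3$ and $\beta_h>0$,
\begin{align*}
hR_\star\geq\beta_h\left(h+\frac{1}{325(q+1)^2}\right).
\end{align*}
In particular, $R_\star>1-\alpha$ whenever $L\geq3$.
\end{thm}
\begin{proof}
See Section \ref{secstrict}.
\end{proof}

\subsection{Capacity results}\label{seccap}

The next theorem determines $R_\star$ up to an absolute additive constant in $\kappa$. For $c\in\mathbb R$, let
\begin{align*}
\Phi(c)\triangleq1+\max_{h\in\rng{L-T}{L}}\frac{(1-\alpha)(\kappa(h)+c)-1-\delta}{h}.
\end{align*}

\begin{thm}\label{thmcap}
Under (*), we have
\begin{align}
\Phi(-4)\leq R_\star\leq\Phi(9).\label{eqcap}
\end{align}
If $\delta=0$, then, for every $\Q$, we have $R_\star\leq2$ and
\begin{align}
1+\frac{\kappa(L-T)-4}{L-T}\leq R_\star\leq1+\frac{\kappa(L-T)+8}{L-T}.\label{eqcap0}
\end{align}
\end{thm}
\begin{proof}
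See Section \ref{secach}.
\end{proof}

The following two corollaries are proved in Appendix \ref{appcor}.

\begin{cor}[Vanishing leakage]\label{cor1}
Let $\delta=0$ and $h=L-T\to\infty$. The following estimates hold uniformly in $L$.
\begin{enumerate}[(i)]
\item If $\Q$ is the set of all primes, or the set of all integers $q\geq2$, then
\begin{align*}
R_\star=1+(1+o(1))\frac{\ln h}{2h\ln\ln h}.
\end{align*}
\item If $\Q=\{2,4,8,\dots\}$, then $R_\star=1+(\ln\ln h+O(1))/h$.
\item If $\Q$ is finite, then $h(R_\star-1)\to\sum_jw_j-1$. For pairwise coprime moduli, this limit is $|\Q|-1$.
\end{enumerate}
\end{cor}

\begin{cor}[Positive leakage]\label{cor2}
\leavevmode
\begin{enumerate}[(i)]
\item If the moduli are pairwise coprime and $\delta\geq\kappa(L)+8$, then, for every $T$,
\begin{align*}
(1-\alpha)(L+\kappa(L)-4)\leq LR_\star\leq(1-\alpha)(L+\kappa(L)+8).
\end{align*}
\item Let $\Q$ be the set of all primes, let $T=L-2$, and let $L\to\infty$ with $\delta$ fixed. Then the lower and upper limits of $R_\star-1$ are both $\delta^{-(2+o(1))\delta}$, where $o(1)$ refers to $\delta\to\infty$.
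\end{enumerate}
\end{cor}

The hypothesis on $\delta$ in Corollary \ref{cor2}(i) holds for any fixed $\alpha>0$ once $L$ is large. In that regime, universality adds $(1-\alpha)(\kappa(L)+O(1))$ to the sum rate $(1-\alpha)L$ of \cite{cky}, and the bounds no longer depend on $T$.

\subsection{Connection with secret sharing}\label{secss}

In Example \ref{ex1}, any $L-1$ shares are independent and uniform, and determine the remaining one. This is the ramp structure that \cite[Theorem 4]{cky} shows to be necessary, and the normalized entropies that describe it are the same for every modulus. By Theorem \ref{thmstrict}, when $L\geq3$, these shares cannot be used at the same rate and leakage for any modulus coprime to $q$, whatever the encoders. Hence, the entropies of the shares do not determine which sums they can protect.

The local randomness behind Theorem \ref{thmcap} is still an additive sharing, but over a group $\Z^r\times\Gamma_0$ with $\Gamma_0$ finite, and with each share confined to a codebook. The integer coordinates serve all moduli above a threshold $\tau$ at once. About $n/\log\tau$ of them are needed, and summing over $h$ users adds about $\frac12\log h$ bits of entropy to each. The moduli below $\tau$ are completed through $\Gamma_0$. The two costs balance when the least common multiple of these small moduli is about $\sqrt h$, which explains \eqref{eqkappa}.

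\section{Proof of Theorem \ref{thmcv}}\label{seccv}

\subsection{An inequality for random variables with a known sum}

The first lemma involves no protocol. It allows arbitrary dependence among the variables.

\begin{lem}\label{lemdil}
Let $Y_1,\dots,Y_h$ take values in a finite Abelian group $\Gamma$, and let their sum be a function of a random variable $W$. Let $1=m_0,m_1,\dots,m_k$ be positive integers, each dividing the next, with $M\triangleq m_0+\dots+m_{k-1}\leq\sqrt h$. Define
\begin{align*}
\eta_j\triangleq\frac1h\sum_{l\in[h]}H(m_{j-1}Y_l\bmod m_j\Gamma\,|\,W),\quad j\in[k].
\end{align*}
Then
\begin{align*}
\sum_{j\in[k]}\eta_j\leq\left(1+\frac{3M}{\sqrt h}\right)\TC(Y_{[h]}|W).
\end{align*}
\end{lem}

\begin{proof}
Reorder the $Y_l$ by an independent uniform permutation, and append this permutation to $W$. Neither side changes. Given $W$, the entropy of a function of several of the $Y_l$ now does not depend on which distinct indices are used. Every information quantity below is conditioned on $W$, which we omit. Let
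\begin{align*}
C\triangleq\TC(Y_{[h]}),\qquad c(s)\triangleq\TC(Y_{[s]}),\qquad g(s)\triangleq H(Y_1+\dots+Y_s).
\end{align*}
For $s\in\rng{0}{h}$, we have
\begin{align}
g(s)\leq C,\qquad c(s)\leq sC/h.\label{eqgc}
\end{align}
Indeed, $Y_1+\dots+Y_s$ can be computed from $Y_{[s]}$ and also from $Y_{[h]\setminus[s]}$, so that $g(s)\leq I(Y_{[s]};Y_{[h]\setminus[s]})\leq C$. The second bound holds because $c(0)=0$ and the increments $c(s+1)-c(s)=I(Y_{s+1};Y_{[s]})$ are nondecreasing.

Let $t\triangleq\lfloor\sqrt h\rfloor$. Since $g(0)=0$ and $g(t)\leq C$, there is $s\in\rng{0}{t-1}$ with
\begin{align}
g(s+1)-g(s)\leq C/t.\label{eqinc}
\end{align}
Let $A_1,\dots,A_k$ be $k$ of the variables $Y_l$. For $j\in[k]$ and $i\in[m_{j-1}]$, let $Z_{j,i}$ be a sum of $s$ further variables, with no index used twice. This requires $\nu\triangleq k+Ms\leq Mt\leq h$ indices. Define $Z\triangleq\sum_{j,i}Z_{j,i}$ and
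\begin{align}
V\triangleq\sum_{j,i}(A_j+Z_{j,i})=Z+\sum_{j\in[k]}m_{j-1}A_j.\label{eqV}
\end{align}
The first expression in \eqref{eqV} yields an upper bound on $H(V)$:
\begin{align}
H(V)&=H(Z|A_{[k]})+I(A_{[k]};V)\nonumber\\
&\stackrel{(a)}\leq C+I\big(A_{[k]};(A_j+Z_{j,i})_{j,i}\big)\nonumber\\
&\stackrel{(b)}\leq C+Mg(s+1)-H\big((Z_{j,i})_{j,i}|A_{[k]}\big)\nonumber\\
&\stackrel{(c)}\leq C+Mg(s+1)-Mg(s)+c(\nu)\nonumber\\
&\stackrel{(d)}\leq C+MC/t+c(\nu),\label{eqVup}
\end{align}
where
\begin{enumerate}[(a)]
\item uses $H(Z)=g(Ms)\leq C$ and data processing;
\item holds because each of the $M$ variables $A_j+Z_{j,i}$ has entropy $g(s+1)$;
\item holds by monotonicity, since $Mg(s)-H((Z_{j,i})_{j,i}|A_{[k]})$ is the total correlation of the $M+1$ variables $A_{[k]}$ and $Z_{j,i}$;
\item follows from \eqref{eqinc}.
\end{enumerate}
The second expression yields a lower bound. With $V_j\triangleq V\bmod m_j\Gamma$,
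\begin{align}
H(V)&\stackrel{(a)}\geq\sum_{j\in[k]}H(V_j|V_{j-1})\nonumber\\
&\stackrel{(b)}\geq\sum_{j\in[k]}H(m_{j-1}A_j\bmod m_j\Gamma\,|\,Z,A_{[j-1]})\nonumber\\
&\geq\sum_{j\in[k]}\big[\eta_j-I(A_j;Z,A_{[j-1]})\big]\nonumber\\
&\stackrel{(c)}\geq\sum_{j\in[k]}\eta_j-c(\nu),\label{eqVlow}
\end{align}
where
\begin{enumerate}[(a)]
\item holds because $V_0$ is constant and $V_{j-1}$ is a function of $V_j$;
\item holds because $V_j=(Z+\sum_{i\leq j}m_{i-1}A_i)\bmod m_j\Gamma$, so that $(Z,A_{[j-1]})$ determines $V_{j-1}$ and all the terms of $V_j$ but the last;
\item holds by monotonicity, since the mutual informations add up to $\TC(Z,A_1,\dots,A_k)$.
\end{enumerate}
By \eqref{eqgc}, \eqref{eqVup}, and \eqref{eqVlow}, $\sum_j\eta_j\leq C+MC(1/t+2t/h)$. Finally, $1/t+2t/h\leq3/\sqrt h$ because $\sqrt h/2\leq t\leq\sqrt h$.
\end{proof}

\subsection{From a protocol to random variables with a known sum}

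We now run a protocol for several moduli with the same local randomness. Definition \ref{def2} gives no privacy guarantee for this experiment. However, when the rates are close to optimal, each transcript says little about the local randomness, and the sequences remain mostly hidden.

\begin{lem}\label{lemred}
Consider achievable rates with average $R$, an integer $h\in\rng{L-T}{L}$ with $\beta_h>0$, and a set $\Q'\subseteq\Q$ of $k\geq1$ moduli. Then $\Delta\triangleq h(R-\beta_h)\geq0$. Moreover, for each $n$, there are random variables $W$ and $Y_l=(S_l^q)_{q\in\Q'}\in\prod_{q\in\Q'}G_q$, $l\in[h]$, such that $\sum_lY_l$ is a function of $W$ and
\begin{align}
\TC(Y_{[h]}|W)&\leq n(\beta_h+\Delta)+o(n),\label{eqred1}\\
\frac1h\sum_{l\in[h]}H(S_l^q|W)&\geq n\left(\beta_h-\frac{k-1}{h-1}\Delta\right)-o(n),\quad q\in\Q'.\label{eqred2}
\end{align}
\end{lem}

\begin{proof}
Number the users so that $R_1\leq\dots\leq R_L$, and let $\T\triangleq[L]\setminus[h]$. For each $q\in\Q'$, draw fresh independent sequences $S_l^q$ and let $X_l^q\triangleq e_{l,q}(K_l,S_l^q)$. Write
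\begin{align*}
S^q\triangleq(S^q_l)_{l\in[h]},\quad X^q\triangleq(X_l^q)_{l\in[h]},\quad\bar X_l\triangleq(X_l^q)_{q\in\Q'},\quad\bar X\triangleq\bar X_{[h]},
\end{align*}
and set $W\triangleq(\bar X,K_\T)$.

Two facts follow from \eqref{eqrec}. First, $\sum_{l\in[h]}S_l^q$ is a function of $(X^q,K_\T)$, since one can encode zero sequences on behalf of $\T$ and apply $d_q$. Thus $W$ determines $\sum_lY_l$. Second, $S_l^q$ is a function of $(K_l,X_l^q)$, since two sequences with the same encoding would give the same transcript and different sums.

From now on, every information quantity is conditioned on $K_\T$, which we omit. Conditioning further on the sum and on the colluders' sequences, and using \eqref{eqpriv}, gives
\begin{align}
H(S^q|X^q)\geq(h-1)\log|G_q|-\mathbb L_q(\T)\geq n(h-1)\beta_h-o(n).\label{eqequiv}
\end{align}
By the second fact, $H(K_{[h]}|X^q)\geq H(S^q|X^q)$. Also, $\sum_{l\in[h]}H(K_l)\leq nhR+o(n)$. Hence
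\begin{align}
\TC(K_{[h]})+I(K_{[h]};X^q)=\sum_{l\in[h]}H(K_l)-H(K_{[h]}|X^q)\leq n(\beta_h+\Delta)+o(n).\label{eqbudget}
\end{align}
Next, with $V_l\triangleq(K_l,Y_l)$,
\begin{align}
\TC(Y_{[h]}|\bar X)&\stackrel{(a)}\leq\sum_{l\in[h]}H(V_l|\bar X_l)-H(V_{[h]}|\bar X)\nonumber\\
&\stackrel{(b)}=\TC(V_{[h]})-\TC(\bar X_{[h]})\nonumber\\
&\stackrel{(c)}\leq\TC(K_{[h]}),\label{eqtc}
\end{align}
where
\begin{enumerate}[(a)]
\item uses monotonicity and $H(V_l|\bar X)\leq H(V_l|\bar X_l)$;
\item holds because $\bar X_l$ is a function of $V_l$;
\item holds because the $Y_l$ are independent of each other and of $U$.
\end{enumerate}
Equations \eqref{eqbudget} and \eqref{eqtc} give \eqref{eqred1}.

Given $X^q$, any $h-1$ of the sequences $S_l^q$ determine the last one. Averaging over the omitted index shows that
\begin{align}
\frac1h\sum_{l\in[h]}H(S_l^q|\Xi)\geq\frac{H(S^q|\Xi)}{h-1},\quad\Xi\in\{X^q,\bar X\}.\label{eqhan}
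\end{align}
Apply \eqref{eqtc} to the single modulus $q$, and then use \eqref{eqhan} and \eqref{eqequiv}. This gives $\TC(K_{[h]})\geq H(S^q|X^q)/(h-1)\geq n\beta_h-o(n)$. Hence, by \eqref{eqbudget},
\begin{align}
I(K_{[h]};X^q)\leq n\Delta+o(n),\label{eqkeyleak}
\end{align}
and in particular $\Delta\geq0$. The pairs $(S^q,X^q)$, $q\in\Q'$, are independent given $K_{[h]}$. Therefore
\begin{align*}
H(S^q|\bar X)&\geq H(S^q|X^q)-I\big(S^q,X^q;(X^{q'})_{q'\neq q}\big)\\
&\geq H(S^q|X^q)-\sum_{q'\neq q}I(K_{[h]};X^{q'}).
\end{align*}
Combining this with \eqref{eqequiv}, \eqref{eqhan}, and \eqref{eqkeyleak} gives \eqref{eqred2}.
\end{proof}

\subsection{Proof of \eqref{eqcv1}}

Consider achievable rates with average $R$. Let $\mathcal J\triangleq\{j\in[k]:w_j>0\}$ and $k'\triangleq|\mathcal J|$. Apply Lemma \ref{lemred} to $\Q'=\{q_j:j\in\mathcal J\}$, and Lemma \ref{lemdil} to $\Gamma=\prod_{q\in\Q'}G_q$ and to the chain formed by the distinct values among $\mu_0,\dots,\mu_k$. Each term of this chain is at least twice the previous one, so that
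\begin{align*}
k'\leq M=\sum_{j\in\mathcal J}\mu_{j-1}\leq2\mu_{k-1}\leq\sqrt h.
\end{align*}

Fix $j\in\mathcal J$. Since $\mu_jG_{q_j}=\{0\}$, the class $\mu_{j-1}Y_l\bmod\mu_j\Gamma$ determines $\mu_{j-1}S_l^{q_j}$. On $\Z_{q_j}$, multiplication by $\mu_{j-1}$ has a kernel of size $\gcd(q_j,\mu_{j-1})=q_j^{1-w_j}$. Hence
\begin{align*}
H(\mu_{j-1}Y_l\bmod\mu_j\Gamma\,|\,W)\geq H(S_l^{q_j}|W)-n(1-w_j).
\end{align*}
Under (*), we have $\beta_h=1$ or $w_j=1$, and in both cases $\beta_h-(1-w_j)=\beta_hw_j$. The two lemmas thus give, after dividing by $n$ and letting $n\to\infty$,
\begin{align*}
\beta_h\sum_{j\in[k]}w_j\leq\left(1+\frac{3M}{\sqrt h}\right)(\beta_h+\Delta)+\frac{k'(k'-1)}{h-1}\Delta\leq\left(1+\frac{4M}{\sqrt h}\right)(\beta_h+\Delta),
\end{align*}
where we used $k'(k'-1)/(h-1)\leq k'^2/h\leq M/\sqrt h$. Since $\beta_h+\Delta=hR-(h-1)\beta_h$ and $M\leq2\mu_{k-1}$, this proves \eqref{eqcv1}.

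\subsection{Proof of \eqref{eqcv2}}

If $\kappa(h)\leq4$, then \eqref{eqcv2} follows from $\Delta\geq0$. Otherwise, let $k^*$ be the last index with $\mu_{k^*}\leq\sqrt h$, and let $k$ be the largest index with $w_k+\dots+w_{k^*}\geq2$. Then $x\triangleq w_1+\dots+w_k$ exceeds $\kappa(h)-2$. Since $q_k\geq k+1\geq x+1$,
\begin{align*}
\frac{\sqrt h}{\mu_{k-1}}\geq\frac{\mu_{k^*}}{\mu_{k-1}}=\prod_{j=k}^{k^*}q_j^{w_j}\geq q_k^2\geq\max\big(4,(x+1)^2\big).
\end{align*}
Thus \eqref{eqcv1} applies, and the fraction in it is at least
\begin{align*}
\frac{x}{1+8/(x+1)^2}=x-\frac{8x}{8x+(x-3)^2}\geq x-1\geq\kappa(h)-3.
\end{align*}
This proves \eqref{eqcv2}.

\section{Proof of Theorem \ref{thmstrict}}\label{secstrict}

Lemma \ref{lemdil} needs many variables, which we create by gluing copies. Consider achievable rates with average $R$, and apply Lemma \ref{lemred} to $\Q'=\{q,q'\}$. Reorder the $Y_l$ by an independent uniform permutation and append it to $W$. Since $h\geq3$, there is $\eta=n(\beta_h-\Delta/2)-o(n)$ such that both components of every $Y_l$ have entropy at least $\eta$ given $W$, and
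\begin{align}
\TC(Y_{[h]}|W)-\eta\leq\tfrac32n\Delta+o(n).\label{eqstart}
\end{align}

Let $Y'_{[h]}$ be a conditionally independent copy of $Y_{[h]}$ given $(W,Y_h)$, and consider the $2h-2$ variables
\begin{align*}
Y_1,\dots,Y_{h-1},-Y_1',\dots,-Y'_{h-1}.
\end{align*}
Their sum is zero, and their components still have entropy at least $\eta$ given $W$. Since $(W,Y_{[h-1]})$ determines $Y_h$, their joint entropy given $W$ is $2H(Y_{[h]}|W)-H(Y_h|W)$. Their total correlation given $W$ is therefore
\begin{align*}
2\TC(Y_{[h]}|W)-H(Y_h|W)\leq2\TC(Y_{[h]}|W)-\eta.
\end{align*}
Thus this operation doubles $h-2$, and at most doubles the left-hand side of \eqref{eqstart}.

Let $M\triangleq q+1$, and perform the operation $i$ times, where $36M^2\leq2^i<72M^2$. We obtain more than $36M^2$ variables in $\Gamma=G_q\times G_{q'}$, with total correlation at most $\eta+108M^2n\Delta+o(n)$. Apply Lemma \ref{lemdil} with $(m_0,m_1,m_2)=(1,q,qq')$. By coprimality, $y\bmod q\Gamma$ determines the first component of $y\in\Gamma$, and $qy\bmod qq'\Gamma$ determines the second. Hence
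\begin{align*}
2\eta\leq\tfrac32\big(\eta+108M^2n\Delta\big)+o(n).
\end{align*}
Letting $n\to\infty$ gives $\beta_h-\Delta/2\leq324M^2\Delta$, so that $h(R-\beta_h)=\Delta\geq\beta_h/(325M^2)$. The last claim of the theorem is the case $h=L$.

\section{Proof of Theorem \ref{thmcap}}\label{secach}

\subsection{A general coding scheme}

The scheme starts from a random group element that yields a mask for every modulus and whose sums have small entropy.

\begin{defn}\label{defadm}
A family of numbers $(E_h)_{h\in\rng{L-T}{L}}$ is admissible if, for every integer $b\geq1$, there are an Abelian group $\Gamma$, a random variable $Y$ in $\Gamma$, and homomorphisms $\phi_q:\Gamma\to\Z_q^{\lfloor b/\log q\rfloor}$, $q\in\Q$, with the following property. For independent copies $Y_1,Y_2,\dots$ of $Y$, and for each fixed $q$ and $h$, as $b\to\infty$,
\begin{align}
H(\phi_q(Y_1)\,|\,Y_1+Y_2)&\geq b-o(b),\label{eqA}\\
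H(Y_1+\dots+Y_h)&\leq bE_h+o(b).\label{eqB}
\end{align}
\end{defn}

\begin{prop}[Achievability]\label{propach}
If $(E_h)$ is admissible, then the rates $R_1=\dots=R_L=R$ are achievable with $\mathcal X_{l,q}=G_q$, where
\begin{align*}
R\triangleq1+\max_{h\in\rng{L-T}{L}}\frac{\beta E_h-1-\delta}{h}.
\end{align*}
\end{prop}

\begin{proof}
The term $h=L$ shows that $R>0$. Fix $\epsilon>0$ and a finite set $\Q'\subseteq\Q$. We construct, for all large $n$, a protocol with $\log|\mathcal K_l|\leq nR$ and with leakage at most $n(\delta+2\epsilon)$ for every $q\in\Q'$. For the other moduli, the sequences are sent in the clear. Letting $\epsilon\to0$ and $\Q'$ increase to $\Q$ slowly enough with $n$ then proves the proposition.

\emph{Random codebooks.} Take $Y$ and $\phi_q$ from Definition \ref{defadm}, and an integer $m$. Set $\rho\triangleq bR/\beta$ and $J\triangleq\lfloor2^{m\rho}\rfloor$. Let $\mathcal B$ consist of codewords $y_l(i)\in\Gamma^m$, $l\in[L]$, $i\in[J]$, all of whose entries are independent copies of $Y$. Let $\tilde K_1,\dots,\tilde K_L$ be independent uniform indices in $[J]$, independent of $\mathcal B$. Define
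\begin{align*}
\hat Y_l\triangleq y_l(\tilde K_l),\qquad\tilde N_l\triangleq\phi_q(\hat Y_l),\qquad V\triangleq\Big(\mathcal B,\sum_{l\in[L]}\hat Y_l\Big),
\end{align*}
where $\phi_q$ acts entrywise. We claim that, for $b$ large and then $m$ large, all $q\in\Q'$ and all $\T$ with $|\T|=L-h\leq T$ satisfy
\begin{align}
\frac{\beta}{mb}H(\tilde N_{[L]}|\tilde K_\T,V)\geq h-1-\delta-\epsilon.\label{eqclaim}
\end{align}

By symmetry, assume that $\T=[L]\setminus[h]$. Let $Z\triangleq Y_1+\dots+Y_h$ and $O\triangleq(\phi_q(Y_1),\dots,\phi_q(Y_h),Z)$. Let $\hat Z$ and $\hat O$ be the same functions of $\hat Y_{[h]}$. Since $\tilde K_\T$ is independent of $(\mathcal B,\tilde K_{[h]})$,
\begin{align}
H(\tilde N_{[L]}|\tilde K_\T,V)=H(\hat O|\mathcal B)-H(\hat Z|\mathcal B)\geq H(\hat O|\mathcal B)-mH(Z).\label{eqsplit}
\end{align}
Write $p_{\mathcal A}$ for the $m$-fold product of the conditional law of $O$ given $Y_{\mathcal A}$. Then, as $m\to\infty$,
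\begin{align}
H(\hat O|\mathcal B)&\stackrel{(a)}\geq-\mathbb E\log\sum_{\mathcal A\subseteq[h]}J^{-|\mathcal A|}\,p_{\mathcal A}(\hat O|\hat Y_{\mathcal A})\nonumber\\
&\stackrel{(b)}\geq m\min_{\mathcal A\subseteq[h]}\big[|\mathcal A|\rho+H(O|Y_{\mathcal A})\big]-o(m)\nonumber\\
&\stackrel{(c)}\geq m\min\big(h\rho,H(O)\big)-o(m),\label{eqres}
\end{align}
where
\begin{enumerate}[(a)]
\item is Jensen's inequality, applied given $(\tilde K_{[h]},\hat Y_{[h]})$. Indeed, the probability of $\hat O$ given $\mathcal B$ is the fraction of the $J^h$ index tuples that produce $\hat O$. At most $J^{h-|\mathcal A|}$ tuples agree with $\tilde K_{[h]}$ exactly on $\mathcal A$, and each of them produces $\hat O$ with conditional probability $p_{\mathcal A}(\hat O|\hat Y_{\mathcal A})$;
\item follows by bounding the sum by $2^h$ times its largest term, because $-\frac1m\log p_{\mathcal A}(\hat O|\hat Y_{\mathcal A})$ converges to $H(O|Y_{\mathcal A})$ in mean;
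\item holds because $H(O|Y_{\mathcal A})\geq(1-|\mathcal A|/h)H(O)$. To see this, note that $I(Y_{\mathcal A};O)$ depends only on $|\mathcal A|$ and equals $H(O)$ for $|\mathcal A|=h$. By independence, its increments are $I(Y_{s+1};O,Y_{[s]})$, which are nondecreasing in $s$.
\end{enumerate}
Moreover, by the chain rule and \eqref{eqA},
\begin{align}
H(O)-H(Z)\geq\sum_{l\in[h-1]}H\big(\phi_q(Y_l)\,|\,Y_{[h-1]\setminus\{l\}},Y_l+Y_h\big)\geq(h-1)b-o(b).\label{eqO}
\end{align}
By \eqref{eqB} and \eqref{eqsplit}--\eqref{eqO}, the left-hand side of \eqref{eqclaim} is at least
\begin{align*}
\min\big(hR-\beta E_h,\ \beta(h-1)\big)-\epsilon
\end{align*}
for suitable $b$ and $m$. Both terms of the minimum are at least $h-1-\delta$, which proves \eqref{eqclaim}. We now fix $b$ and $m$.

\emph{The protocol.} A value $v$ of $V$ specifies codebooks and a total $z\in\Gamma^m$. A \emph{block of type $v$} is a tuple of indices drawn uniformly among those whose codewords add up to $z$. This is the law of $\tilde K_{[L]}$ given $V=v$, and it does not depend on $q$. For each of the finitely many values $v$, the dealer draws $\lfloor\mathbb P[V=v]\beta n/(mb)\rfloor$ independent blocks of type $v$. The types are part of the public description of the protocol. The blocks form $U$, and $K_l$ consists of the $l$-th index of every block. Thus $\log|\mathcal K_l|\leq\frac{\beta n}{mb}m\rho=nR$.

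Once $q\in\Q'$ is announced, User $l$ applies $\phi_q$ to its codewords and concatenates the results. This gives at most $n/\log q$ symbols, which are padded with zeros to form $N_l\in G_q$. The user publishes $X_l\triangleq S_l+N_l$. Since $\phi_q$ is a homomorphism, $\sum_lN_l$ is a known constant, so that \eqref{eqrec} holds.

Let $|\T|=L-h\leq T$. The variables $(\Sigma_{[L]},S_\T,K_\T)$ determine $X_\T$ and $\sum_lX_l$. Hence
\begin{align*}
\mathbb L_q(\T)&=H(X_{[L]}|\Sigma_{[L]},S_\T,K_\T)-H(N_{[L]}|K_\T)\\
&\leq(h-1)n-\frac{\beta n}{mb}H(\tilde N_{[L]}|\tilde K_\T,V)+O(1),
\end{align*}
which is at most $n(\delta+2\epsilon)$ for large $n$, by \eqref{eqclaim}.
\end{proof}

\begin{lem}\label{lemadm}
The following families are admissible:
\begin{enumerate}[(i)]
\item $E_h=h+1$;
\item $E_h=\sum_jw_j$, if $\Q$ is finite;
\item $E_h=\kappa(h_1)+8+\log^+(h/h_1)$, for any fixed integer $h_1\geq2$.
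\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{appadm}.
\end{proof}

\subsection{Proof of the upper bounds}

For $\delta=0$, Proposition \ref{propach} and Lemma \ref{lemadm}(i) give $R_\star\leq2$.

In general, let $a\triangleq(1+\delta)/\beta$ and $f_c(h)\triangleq(\kappa(h)+c-a)/h$, so that $\Phi(c)=1+\beta\max_hf_c(h)$. Let $x(h)\triangleq\kappa(h)+8-a$, which is nondecreasing. By Proposition \ref{propach} and Lemma \ref{lemadm}(iii), for any $h_1\geq2$,
\begin{align}
R_\star\leq1+\beta\max_{h\in\rng{L-T}{L}}\frac{x(h_1)+\log^+(h/h_1)}{h}.\label{equp}
\end{align}
Note that $\frac1h\log^+(h/h_1)\leq0.54/h_1\leq1/(h_1+1)$.

If $x(L-T)>0$, take $h_1=L-T$. Every term of the maximum in \eqref{equp} is then at most $(x(h_1)+1)/h_1=f_9(h_1)$. This case includes $\delta=0$, where $a=1$, and gives the upper bound in \eqref{eqcap0}.

Otherwise, let $h_1$ be the largest element of $\rng{L-T}{L}$ with $x(h_1)\leq0$. The terms with $h\leq h_1$ are at most $x(h_1)/h_1\leq f_9(h_1)$. If there are terms with $h>h_1$, then $x(h_1+1)>0$, and these terms are at most $1/(h_1+1)\leq f_9(h_1+1)$. In both cases, $R_\star\leq\Phi(9)$.

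\subsection{Proof of the lower bounds}

The lower bound in \eqref{eqcap0} is \eqref{eqcv2} with $h=L-T$. For \eqref{eqcap}, we show that $R_\star\geq1+\beta f_{-4}(h)$ for each $h\in\rng{L-T}{L}$.

If $\kappa(h)-4\leq a$, then $f_{-4}(h)\leq(\kappa(h)-4-a)/L\leq f_{-3}(L)$. The claim follows because \eqref{eqcv2}, taken at $L$, reads $R_\star\geq1+\beta f_{-3}(L)$.

Otherwise, $\kappa(h)>\max(4,\delta)$, and $\delta\kappa(h)\leq\frac14(\log h)^2\leq h-1$. Hence $\beta_h>0$, and \eqref{eqcv2} gives
\begin{align*}
hR_\star&\geq h-1-\delta+\Big(1-\frac{\delta}{h-1}\Big)(\kappa(h)-3)\\
&\geq h-1-\delta+\kappa(h)-4\\
&\geq h-1-\delta+\beta(\kappa(h)-4),
\end{align*}
which is the claim.

\section{Concluding remarks}\label{seccl}

With three or more users, local randomness that is optimal for one modulus cannot be optimal for a coprime one. Yet a single choice serves all moduli at a cost per user that vanishes as the number of honest users grows. We have determined this cost up to an additive constant in $\kappa$, for every set of moduli when the normalized leakage vanishes, and for pairwise coprime moduli at every leakage level.

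Several questions remain. The exact value of $R_\star$ is not known even for $L=3$ and $\Q=\{2,3\}$. For positive leakage and moduli with common factors, our upper bound $\Phi(9)$ still holds, since its proof does not use (*), but we have no matching converse. Finally, our protocols rely on random codebooks and control only the normalized leakage. Explicit protocols with the same rates and stronger privacy would be of interest.

\appendices

\section{Proof of Lemma \ref{lemadm}}\label{appadm}

Write $s_q\triangleq\lfloor b/\log q\rfloor$. We use two standard facts. First, if $A$ is uniform over $\Z_q^{u\times r}$, $x\in\Z^r$, and $d=\gcd(q,x_1,\dots,x_r)$, then $Ax$ is uniform over $(d\Z_q)^u$, so that
\begin{align}
\mathbb P[Ax=0]=(d/q)^u.\label{eqhash}
\end{align}
Second, if $V'$ is a conditionally independent copy of $V$ given $W$, then Jensen's inequality gives
\begin{align}
H(V|W)\geq-\log\mathbb P[V=V'].\label{eqcoll}
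\end{align}

\subsection{Proof of (i)}

Let $Y$ be uniform over $\{0,1\}^{2b}\subset\Z^{2b}$, and let $\phi_q(y)\triangleq Ay$ with $A\in\Z_q^{s_q\times2b}$. Given a value of $Y_1+Y_2$ with $\Lambda$ entries equal to $1$, the vector $Y_1$ is uniform over $2^\Lambda$ vectors, any two of which differ by $\pm1$ in some entry. By \eqref{eqhash} and \eqref{eqcoll}, the average of $H(AY_1|Y_1+Y_2)$ over a uniform $A$ is at least
\begin{align*}
-\mathbb E\log(2^{-\Lambda}+q^{-s_q})\geq\mathbb E\min(\Lambda,s_q\log q)-1=b-o(b),
\end{align*}
because $\Lambda$ is binomial with parameters $(2b,1/2)$. Hence some $A$ satisfies \eqref{eqA}. Each entry of $Y_1+\dots+Y_h$ has entropy $3/2$ if $h=2$, and at most $\log(h+1)\leq(h+1)/2$ if $h\geq3$. This gives \eqref{eqB}.

\subsection{Proof of (ii)}

For integers $t_1\geq\dots\geq t_k\geq t_{k+1}=0$, define
\begin{align}
\Gamma_0\triangleq\prod_{j\in[k]}\Z_{\mu_j}^{\,t_j-t_{j+1}},\quad\text{so that}\quad\log|\Gamma_0|=\sum_{j\in[k]}t_jw_j\log q_j.\label{eqtors}
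\end{align}
The factors with index at least $j$ contain $t_j$ coordinates in total, all of which can be reduced modulo $q_j$. This defines a surjective homomorphism $\psi_{q_j}:\Gamma_0\to\Z_{q_j}^{t_j}$.

Take $k=|\Q|$, $t_j=s_{q_j}$, $\phi_q=\psi_q$, and $Y$ uniform over $\Gamma_0$. Then $Y_1$ is independent of $Y_1+Y_2$, which gives \eqref{eqA}, and \eqref{eqtors} gives \eqref{eqB}.

\subsection{Proof of (iii)}

Let $k\geq0$ be the last index with $\mu_k\leq\sqrt{h_1}$. If $k=|\Q|$, then (iii) follows from (ii). Otherwise, set
\begin{align*}
\tau\triangleq q_{k+1},\quad B\triangleq6\tau^2,\quad\theta\triangleq1-\frac1{2\tau},\quad r\triangleq\left\lceil\frac{b}{\theta\log\tau}\right\rceil,\quad\lambda\triangleq\frac{\log\mu_k}{\log\tau}.
\end{align*}
Note that $\lambda\leq k\leq\tau-2$ and $\sqrt{h_1}<\mu_{k+1}\leq\tau\mu_k$. Define $\Gamma_0$ by \eqref{eqtors} with $t_j=s_{q_j}-s_\tau$, so that
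\begin{align}
\log|\Gamma_0|=b(\kappa(h_1)-\lambda)+O(1).\label{eqsize}
\end{align}
Let $Y=(D,F)$ be uniform over $\rng{0}{B-1}^r\times\Gamma_0\subset\Z^r\times\Gamma_0$. For $q\in\Q$, let $u\triangleq\min(s_q,s_\tau)$ and
\begin{align*}
\phi_q(D,F)\triangleq(AD,\psi_q(F))\in\Z_q^{u}\times\Z_q^{s_q-u},
\end{align*}
where $A\in\Z_q^{u\times r}$ is chosen below, and the second component is absent if $q\geq\tau$.

\emph{Proof of \eqref{eqA}.} Let $D_1'$ be a conditionally independent copy of $D_1$ given $D_1+D_2$. Given the sum, each entry of $D_1$ is uniform over an interval of integers. The number $\xi$ of points in this interval satisfies $\mathbb E[1/\xi]=(2B-1)/B^2$, since each of the $2B-1$ possible sums has probability $\xi/B^2$. For $d\geq2$, corresponding entries of $D_1$ and $D_1'$ are therefore congruent modulo $d$ with probability at most
\begin{align*}
\mathbb E\frac{\lceil\xi/d\rceil}{\xi}\leq\frac1d+\frac2B\leq\frac{1+1/(3\tau)}{\min(d,\tau)}\leq\min(d,\tau)^{-\theta},
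\end{align*}
where the last step uses $1+1/(3\tau)\leq2^{1/(2\tau)}$. The $r$ entries are independent. Hence, for every divisor $d$ of $q$,
\begin{align*}
\mathbb P[D_1\equiv D_1'\ (\mathrm{mod}\ d)]\leq\min(d,\tau)^{-\theta r}\leq d^{-u}.
\end{align*}
The last inequality holds for $d\leq\tau$ because $\theta r\geq s_\tau\geq u$, and for $d>\tau$ because $\tau^{\theta r}\geq2^b\geq q^{s_q}\geq d^u$. For a uniform $A$, \eqref{eqhash} now gives
\begin{align*}
\mathbb P[AD_1=AD_1']\leq\sum_{d|q}(d/q)^ud^{-u}\leq q^{1-u}.
\end{align*}
Fix an $A$ that satisfies this bound. By \eqref{eqcoll}, $H(AD_1|D_1+D_2)\geq(u-1)\log q$. The variable $\psi_q(F_1)$ is uniform and independent of $(D_1,D_2,F_1+F_2)$. Hence $H(\phi_q(Y_1)|Y_1+Y_2)\geq(s_q-1)\log q\geq b-2\log q$.

\emph{Proof of \eqref{eqB}.} An integer-valued variable with variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+\frac1{12}))$, as one sees by adding an independent uniform variable on $[0,1]$ and comparing with a Gaussian. Each entry of $D_1+\dots+D_h$ has variance $h(B^2-1)/12$, and thus entropy at most $\log(8\tau^2\sqrt h)$. Therefore, up to $o(1)$,
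\begin{align*}
\frac1bH(D_1+\dots+D_h)&\leq\frac{\log(8\tau^2\sqrt h)}{\theta\log\tau}\\
&\stackrel{(a)}\leq\Big(1+\frac1{2\tau-1}\Big)\Big(6+\lambda+\frac12\log^+\frac h{h_1}\Big)\\
&\stackrel{(b)}\leq8+\lambda+\log^+\frac h{h_1},
\end{align*}
where
\begin{enumerate}[(a)]
\item uses $\sqrt{h_1}\leq\tau\mu_k$ and $\log(8\tau^3)\leq6\log\tau$;
\item uses $6+\lambda\leq\tau+4\leq2(2\tau-1)$.
\end{enumerate}
Adding \eqref{eqsize} gives \eqref{eqB}.

\section{Proof of Corollaries \ref{cor1} and \ref{cor2}}\label{appcor}

\subsection{Proof of Corollary \ref{cor1}}

For (i), let $x$ be the largest modulus counted in $\kappa(h)$. For both sets of moduli, the prime number theorem gives $x\sim\frac12\ln h$. For the primes, $\kappa(h)$ is the number of primes up to $x$. For all integers, the weight of $q$ is $1/i$ if $q=p^i$ with $p$ prime, and $0$ otherwise, so that $\kappa(h)=\sum_{p^i\leq x}1/i$. In both cases, $\kappa(h)\sim x/\ln x$, and \eqref{eqcap0} applies.

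For (ii), $\mu_j=2^j$ and $w_j=1/j$. Hence $\kappa(h)=\ln\ln h+O(1)$, and \eqref{eqcap0} applies again.

For (iii), we have $\sum_jw_j\geq w_1=1$, so that Proposition \ref{propach} and Lemma \ref{lemadm}(ii) give $h(R_\star-1)\leq\sum_jw_j-1$. The matching lower limit follows from \eqref{eqcv1} with $k=|\Q|$.

\subsection{Proof of Corollary \ref{cor2}}

In (i), the lower bound is \eqref{eqcv2} with $h=L$. The numerators in $\Phi(9)$ are nonpositive and nondecreasing in $h$. The maximum is thus attained at $h=L$, which gives the upper bound.

In (ii), $\alpha\to0$ as $L\to\infty$, and $(\kappa(h)+c)/h$ is bounded. Hence
\begin{align*}
\Phi(c)-1\to\Psi(c)\triangleq\sup_{h\geq2}\frac{\kappa(h)+c-1-\delta}{h}.
\end{align*}
Let $c\in\{-4,9\}$, let $\delta$ be large, and let $k$ be the least integer with $k+c>1+\delta$. The choice $h=\mu_{k+1}^2$ gives $\Psi(c)\geq\mu_{k+1}^{-2}$. Conversely, a positive term has $\kappa(h)=k+i$ for some $i\geq0$. Its numerator is then at most $i+1$, and $h\geq\mu_{k+i}^2\geq4^i\mu_k^2$. Hence $\Psi(c)\leq\mu_k^{-2}$. Since $k=\delta+O(1)$, and $\ln\mu_k\sim k\ln k$ by the prime number theorem, the claim follows from \eqref{eqcap}.

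\begin{thebibliography}{99}

\bibitem{bonawitz} K.~Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{Proc. ACM CCS}, 2017.

\bibitem{zhao} Y.~Zhao and H.~Sun, ``Secure summation: Capacity region, groupwise key, and feasibility,'' arXiv:2205.08458, 2022.

\bibitem{cky} R.~A. Chou, J.~Kliewer, and A.~Yener, ``Private sum computation: Trade-offs between communication, randomness, and privacy,'' arXiv:2602.06238, 2026.

\bibitem{hu} L.~Hu and S.~Ulukus, ``On the capacity region of individual key rates in vector linear secure aggregation,'' arXiv:2601.03241, 2026.

\bibitem{yi} L.~Yi, J.~Zhu, K.~Wan, and X.~Tang, ``The capacity of information-theoretic secure aggregation in federated learning,'' arXiv:2606.07277, 2026.

\bibitem{sun} H.~Sun, ``The capacity of interactive secure summation,'' arXiv:2610.29954, 2026.

\bibitem{cf} R.~Cramer and S.~Fehr, ``Optimal black-box secret sharing over arbitrary Abelian groups,'' in \emph{Proc. CRYPTO}, 2002.

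\bibitem{cdi} R.~Cramer, I.~Damg{\aa}rd, and Y.~Ishai, ``Share conversion, pseudorandom secret-sharing and applications to secure computation,'' in \emph{Proc. TCC}, 2005.

\bibitem{kv} V.~A. Kaimanovich and A.~M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol.~11, 1983.

\bibitem{bukh} B.~Bukh, ``Sums of dilates,'' \emph{Combin. Probab. Comput.}, vol.~17, 2008.

\bibitem{gmt} B.~Green, F.~Manners, and T.~Tao, ``Sumsets and entropy revisited,'' arXiv:2306.13403, 2023.

\bibitem{zy} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{in} R.~Impagliazzo and M.~Naor, ``Efficient cryptographic schemes provably as secure as subset sum,'' \emph{J. Cryptology}, vol.~9, 1996.

\bibitem{steinberg} Y.~Steinberg, ``Resolvability theory for the multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

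\end{thebibliography}

\end{document}
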